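# Covers of small global ratio for matrices with reversible columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a real matrix $S$ with $n$ columns, some of which may be reversed, we study how proportionally all columns can be covered by extreme rays. Without reversible columns this is a linear program, and with them it contains graph colouring. We show that its robust version, in which the cover must tolerate an arbitrary background flux, is governed by a convex program. The robust ratio $\rho$ and the value $\Lambda$ of this program satisfy $\Omega((\Lambda/\log^2 n)^{1/3})\le\rho\le O(\Lambda\log n)$, and neither exponent of $\Lambda$ can be improved. For rational input, a deterministic polynomial time algorithm attains the upper bound. We then bound the global ratio by local ones when all columns are reversible. If all extreme rays, over all orientations, have ratio at most $\kappa$, and the columns are covered by $k$ complements of bases, then the global ratio is $O(k\kappa^2\log^2 n)$. If the columns are covered by rays of ratio at most $\phi$ with at most $s$ nonzero entries each, then it is $O(\phi s^{3/2})$, which is tight.

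**Keywords:** Extreme rays, elementary modes, nowhere-zero flows, plank coverings.

## 1 Introduction

The *ratio* of a nonzero vector is the quotient of the largest and the smallest absolute value of its nonzero entries. Freire *et al.* [8] used it to compare covers of the columns of a matrix $S$ by extreme rays of $\{v \mid Sv=\mathbf 0,\ v\ge\mathbf 0\}$. The *local ratio* of a cover is the worst ratio of its rays, and the *global ratio* is the ratio of their sum. They proved that both are NP-hard to minimize, and that linear programming minimizes the global ratio when all columns must be covered.

In their application, the columns are metabolic reactions and the extreme rays are elementary modes. A cover of small global ratio is a steady state in which all reactions run at comparable rates. We ask which networks have such a state when reactions may be reversible, as many real ones are. A direction must then be chosen for each reversible reaction. Splitting it into two opposite columns does not help, since the two copies cover each other while carrying no net flux.

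For the incidence matrix of a graph with all edges reversible, the minimum global ratio is the circular flow number minus one [10]. Jaeger [13] and Seymour [18] bounded it by a constant for bridgeless graphs, and Bouchet [5] did so for bidirected graphs that have a nowhere-zero flow. Their arguments use modular arithmetic, which is unavailable for real coefficients. For arbitrary matrices, Ball's extension [1] of Bang's plank theorem [3] gives a bound, but that bound is never smaller than the number of columns.

We study a robust form of the question, modelled on the group connectivity of Jaeger *et al.* [14]. The *robust ratio* $\rho$ is the size of the steady flux needed to move all reversible reactions away from zero, starting from any background flux. Our main theorem states that, for every real matrix whose columns can be covered,

$$\left(\frac{\Lambda}{16\ln^2(3n)}\right)^{1/3}\ \le\ \rho\ \le\ 32\,\Lambda\ln(3n).$$

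To obtain $\Lambda$, we cover each reversible column separately by a steady flux of value one on that column, and minimize the largest sum of squares received by a column. Thus a convex program determines $\rho$ up to a cube and logarithmic factors, although the definition of $\rho$ involves all backgrounds and exponentially many orientations.

In Section 2, we define these quantities. In Section 3, we observe that no such efficient estimate exists for the global ratio itself, unless P = NP. In Section 4, we prove the main theorem, derive an approximation algorithm and show that both exponents are optimal. In Section 5, we give two conditions under which proportional extreme rays force a small global ratio. The first yields an analogue of Jaeger's theorem for real matrices, with $O(\log^2 n)$ in place of a constant. The second yields a tight bound that does not depend on $n$.

## 2 Notation and definitions

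Let $S\in\mathbb R^{m\times n}$ and $L=\{v\in\mathbb R^n\mid Sv=\mathbf 0\}$. Every subspace of $\mathbb R^n$ has this form, so we describe examples by giving $L$. We write $[n]=\{1,\dots,n\}$ and
$$\ell=\ln(3n),$$
and we note that $\sum_{r=1}^n 1/r\le\ell$. The support of $v$ is $sup(v)$ and its ratio is $r(v)$. A vector *covers* column $j$ if $v_j\neq0$. We assume throughout that every column is covered by some vector of $L$.

An *elementary vector* (EV) is a nonzero vector of $L$ with minimal support. Up to signs, the EVs are the extreme rays of the cones obtained by reversing columns of $S$. Every $v\in L$ is a sum of at most $n$ EVs whose nonzero entries agree in sign with $v$ [7, 17]. For rational data, linear programming finds such a sum. Hence choosing an orientation and a cover of all columns amounts to choosing a vector of $L$ without zero entries.

Let $Q\subseteq[n]$ be a nonempty set of columns, which we regard as the reversible ones.

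**Problem 1.** [RGRC] Given $S$ and $Q$, the REVERSIBLE GLOBAL RATIO COVER problem asks for a vector $v\in L$ of minimum ratio such that $v_i\ne0$ for $i\in Q$ and $v_j>0$ for $j\notin Q$.

When we discuss this problem, we assume that it is feasible. We denote its optimum by $\psi(Q)$ and put $\psi=\psi([n])$.

The *robust ratio* $\rho(Q)$ is the least $M$ such that, for every $z\in\mathbb R^n$, there is a vector $v$ with
$$v\in L,\qquad \|v\|_\infty\le M,\qquad |z_i+v_i|\ge1\quad\text{for all } i\in Q. \tag{1}$$
Geometrically, the planks $\{|v_i|<1\}$, $i\in Q$, cannot be translated so as to cover $L\cap[-M,M]^n$. Taking $z=\mathbf 0$ shows that $\rho(Q)\ge1$ and $\psi\le\rho([n])$.

A *unit cover* of $Q$ is a family of vectors $u^i\in L$, $i\in Q$, with $u^i_i=1$. Its *load* is
$$\max_{j\in[n]}\ \sum_{i\in Q}(u^i_j)^2 .$$

**Problem 2.** [MLUC] Given $S$ and $Q$, the MINIMUM LOAD UNIT COVER problem asks for a unit cover of $Q$ of minimum load.

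This is a convex program. We denote its optimum by $\Lambda(Q)$. Clearly $\Lambda(Q)\ge1$, and
$$\Lambda(Q_1\cup Q_2)\le\Lambda(Q_1)+\Lambda(Q_2). \tag{2}$$

Finally, $\kappa$ denotes the largest ratio of an EV, over all sign patterns. It is known as the circuit imbalance of $S$ [7].

## 3 Complexity of the RGRC problem

The following consequence of the known link between flows and colourings [10] explains why we characterize $\rho$ rather than $\psi$.

**Proposition 1.** *Let $c\ge1$ be a constant. Unless P = NP, no polynomial time algorithm computes a number between $\psi$ and $(\psi\ell)^c$, even when $\kappa=1$.*

*Proof.* Take a graph with $q$ vertices, $n\ge 1$ edges and chromatic number $\chi$. Let $L$ consist of the vectors $(t_a-t_b)_{ab}$, where $t\in\mathbb R^q$ and $ab$ ranges over the edges. Its EVs are the multiples of signed minimal cuts, so $\kappa=1$.

A colouring gives $\psi\le\chi-1$. Conversely, if $1\le|t_a-t_b|\le M$ on all edges, then $\lfloor t_a\rfloor \bmod(\lceil M\rceil+1)$ is a proper colouring. Thus, from $M\in[\psi,(\psi\ell)^c]$, we obtain
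$$\chi\le\min\{q,M+2\}\le q^{1-1/c}(M+2)^{1/c}\le 3\ell\,q^{1-1/c}\chi .$$
However, approximating $\chi$ within $q^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [21]. □

## 4 A convex programming approach for the robust ratio

In this section we prove our main result.

**Theorem 1.** *For every $S$ and $Q$ as in Section 2,*
$$\rho(Q)\le 32\,\ell\,\Lambda(Q)\qquad\text{and}\qquad \Lambda(Q)\le16\,\ell^2\rho(Q)^3 .$$

### 4.1 An algorithm for the upper bound

Whenever a column $i\in Q$ is close to zero, we add $2u^i$ or $-2u^i$ to the current flux. Either choice repairs column $i$, but may spoil other columns. We choose the sign with multiplicative weights, as in balancing games [19].

The difficulty is termination. We use a discrete form of Tanaka's formula for local time. If no column has been repaired more than $N$ times, then all fluctuations have order $\sqrt{N\Lambda\ell}$. The formula bounds the number of repairs of a column by its fluctuations, and so bounds $N$ itself.

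**Algorithm 1:** Finds a vector satisfying (1).

*Input:* A unit cover $(u^i)_{i\in Q}$ of load at most $A$, and $z\in\mathbb R^n$.

1. Set $v\leftarrow\mathbf 0$, $\alpha\leftarrow1/(16A)$, and $p_{jh}\leftarrow1$ for $j\in[n]$ and $h\in\{1,2,3\}$.
2. Put $x=z+v$. If $|x_i|\ge1$ for all $i\in Q$, return $v$. Otherwise choose $i\in Q$ with $|x_i|<1$.
3. For each $j\in[n]$, put
$$d_{j1}=2u^i_j,\qquad d_{j2}=-2u^i_j,\qquad d_{j3}=\tfrac12\big(|x_j-2u^i_j|-|x_j+2u^i_j|\big).$$
4. Choose $\varepsilon\in\{-1,1\}$ such that $\varepsilon\sum_{j,h}p_{jh}d_{jh}\le0$.
5. Set $v\leftarrow v+2\varepsilon u^i$ and $p_{jh}\leftarrow p_{jh}(1+\alpha\varepsilon d_{jh})$ for all $j,h$. Go to line 2.

**Lemma 1.** *Algorithm 1 stops after at most $64nA\ell$ iterations, and its output satisfies (1) with $M=32A\ell$.*

*Proof.* We have $|d_{jh}|\le2|u^i_j|\le2\sqrt A$ and $A\ge1$, so $\alpha|d_{jh}|\le1/8$. The weights therefore stay positive. By line 4 their sum never increases, so each weight is at most $3n$.

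Consider the state after any finite number of iterations. Let $N_i$ be the number of times that column $i$ was chosen, and let $N=\max_{i\in Q}N_i$. Let $D_{jh}$ be the sum of $\varepsilon d_{jh}$ over these iterations. The sum of $d_{jh}^2$ over the same iterations is at most
$$4\sum_{i\in Q}N_i(u^i_j)^2\le4AN.$$
Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get $\ell\ge\ln p_{jh}\ge\alpha D_{jh}-4\alpha^2AN$. That is,
$$D_{jh}\le16A\ell+N/4. \tag{3}$$
As $D_{j1}=v_j$ and $D_{j2}=-v_j$, the same bound holds for $|v_j|$.

In each iteration we have the identity
$$|x_j+2\varepsilon u^i_j|-|x_j|+\varepsilon d_{j3}=\max\{|x_j|,\,2|u^i_j|\}-|x_j| .$$
The right side is nonnegative for every $j$. It exceeds $1$ for $j=i$, because $u^i_i=1$ and $|x_i|<1$. Summing over the iterations and using (3), we obtain for $j\in Q$
$$N_j\ \le\ |z_j+v_j|-|z_j|+D_{j3}\ \le\ |v_j|+D_{j3}\ \le\ 32A\ell+N/2 .$$
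Choosing $j$ with $N_j=N$ gives $N\le64A\ell$. Hence the algorithm stops within the stated number of iterations, and (3) gives $\|v\|_\infty\le32A\ell$. □

Lemma 1 proves the first inequality of Theorem 1.

### 4.2 A lower bound from the dual program

Let $\lambda\in\mathbb R^n$ be a probability vector. Put $\langle u,v\rangle_\lambda=\sum_j\lambda_ju_jv_j$, and let $\|\cdot\|_\lambda$ be the associated seminorm. The *cost* of column $i$ is
$$c_i(\lambda)=\min\{\|u\|_\lambda^2\mid u\in L,\ u_i=1\}.$$
The minimum exists, since a nonnegative quadratic function attains its infimum on an affine space.

The load of a unit cover equals $\max_\lambda\sum_{i\in Q}\|u^i\|_\lambda^2$. This sum is convex in the cover and linear in $\lambda$, and $\lambda$ ranges over a compact convex set. The minimax theorem therefore gives
$$\Lambda(Q)=\max_\lambda\sum_{i\in Q}c_i(\lambda). \tag{4}$$

In the rest of this subsection, let $M=\rho(Q)$ and $K=L\cap[-M,M]^n$. For $I\subseteq Q$, a finite set $Y\subset\mathbb R^I$ is an *$I$-net* if for every $v\in K$ there is $y\in Y$ with $|v_i-y_i|\le1/2$ for all $i\in I$.

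We first show, by translating the planks at random, that every net is large. Random choices give similar lower bounds in correspondence colouring [4]. For coverings by translates of planks in fixed dimension, see [15].

**Lemma 2.** *Every $I$-net $Y$ satisfies $|I|\le4M\ln|Y|$.*

*Proof.* We may discard the points of $Y$ having a coordinate of absolute value greater than $M+1/2$. Choose $z_i$, $i\in I$, independently and uniformly in $[-M-1,M+1]$. For a fixed $y\in Y$, the probability that $|z_i+y_i|\ge1/2$ for all $i\in I$ is
$$\Big(1-\frac1{2M+2}\Big)^{|I|}\le e^{-|I|/(4M)},$$
because $M\ge1$.

Suppose that $|I|>4M\ln|Y|$. Then, for some $z$, every $y\in Y$ has an index $i\in I$ with $|z_i+y_i|<1/2$. Every $v\in K$ then has an index $i\in I$ with $|z_i+v_i|<1$. This contradicts the definition of $M$. □

Next we show that expensive columns have a small net. The construction is the perceptron argument for covering numbers, as used in [20].

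**Lemma 3.** *If $c_i(\lambda)\ge c>0$ for all $i\in I$, then there is an $I$-net $Y$ with $\ln|Y|\le4M^2\ell/c$.*

*Proof.* Let $u^i$ attain $c_i=c_i(\lambda)$. By optimality, $u^i$ is $\lambda$-orthogonal to all vectors of $L$ whose $i$-th entry is zero. Applying this to $w-w_iu^i$, we get
$$\langle u^i,w\rangle_\lambda=c_iw_i\qquad\text{for all } w\in L.$$

Given $v\in K$, start with $w=v$, so that $\|w\|_\lambda^2\le M^2$. While some $i\in I$ has $|w_i|>1/2$, subtract $\frac12\operatorname{sign}(w_i)u^i$ from $w$. This decreases $\|w\|_\lambda^2$ by
$$c_i|w_i|-c_i/4\ge c/4 .$$
So the process stops after at most $T=\lfloor4M^2/c\rfloor$ steps.

At that point, $v-w$ is within $1/2$ of $v$ on $I$, and it is a sum of at most $T$ vectors of the form $\pm u^i/2$. There are at most $(2n+1)^T\le e^{T\ell}$ such sums. Their restrictions to $I$ form the required net. □

*Proof of Theorem 1.* It remains to prove the second inequality. Fix $\lambda$, and let $c$ be the $r$-th largest of the costs $c_i(\lambda)$, $i\in Q$. If $c>0$, apply Lemmas 2 and 3 to the $r$ most expensive columns of $Q$. This gives $r\le16M^3\ell/c$. In either case $c\le16M^3\ell/r$. Summing over $r$ and using (4), we obtain $\Lambda(Q)\le16M^3\ell^2$. □

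Theorem 1 and inequality (2) show that sets of columns which can be handled separately can also be handled together.

**Corollary 1.** *For nonempty sets $Q_1,\dots,Q_k\subseteq[n]$, we have $\rho(Q_1\cup\dots\cup Q_k)\le512\,\ell^3\sum_{a=1}^k\rho(Q_a)^3$.*

The direct approach, which treats the sets one after another at decreasing scales, gives a bound exponential in $k$.

### 4.3 An approximation algorithm for the RGRC problem

**Theorem 2.** *For rational input, deterministic polynomial time algorithms find:*

*(a) given $z$, a vector satisfying (1) with $M=64\ell\Lambda(Q)\le1024\,\ell^3\rho(Q)^3$;*

*(b) a feasible solution of the RGRC problem of ratio $O(\ell\Lambda(Q))\cdot\psi(Q)$. If $Q=[n]$, its ratio is at most $64\ell\Lambda(Q)$.*

*Proof.* (a) Parametrize the affine space of unit covers by a rational basis. The load is an explicit convex function of the parameters, and it has a minimizer in a ball whose radius has polynomial bit length. The ellipsoid method [11] finds a rational unit cover of load $A\le\Lambda(Q)+1\le2\Lambda(Q)$. If $A\le n^2$, we run Algorithm 1.

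If $A>n^2$, we first divide coordinate $j$ by $a_j=\max\{1,\max_i|u^i_j|\}\le\sqrt A$. For each $j\in Q$, one of the rescaled vectors $\pm u^i$ has entry $1$ at $j$, and all its entries lie in $[-1,1]$. These vectors form a unit cover of load at most $n$ in the rescaled space. We run Algorithm 1 with this cover and the rescaled $z$, and then undo the scaling. The result satisfies $|z_j+v_j|\ge a_j\ge1$ on $Q$, and $\|v\|_\infty\le32n\ell\sqrt A\le32A\ell$.

In both cases there are at most $64n^3\ell$ iterations. The vector $v$ is an integer combination of the vectors of the cover. Each weight is a product of polynomially many rationals of polynomial size. Thus the running time is polynomial.

(b) If $Q=[n]$, apply (a) with $z=\mathbf 0$. Otherwise, use linear programming to find $y\in L$ that minimizes $\|y\|_\infty$ subject to $y_j\ge1$ for $j\notin Q$. A suitably scaled optimal solution of Problem 1 is feasible here, so $\|y\|_\infty\le\psi(Q)$.

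Choose an integer $M$ with $32A\ell\le M\le64A\ell$, and apply the algorithm of (a) to $z=(M+1)y$. Then $z+v\in L$ has entries at least $1$ outside $Q$, and of absolute value at least $1$ on $Q$. Its ratio is at most $(M+1)\psi(Q)+M\le(2M+1)\psi(Q)$. □

### 4.4 Tightness of the bounds

**Theorem 3.** *With $Q=[n]$, there are families of matrices, with $n\to\infty$, for which respectively:*

*(a) $\Lambda\to\infty$ and $\rho\ge\psi\ge\Lambda/4$;*

*(b) $\Lambda=\Omega(n)$ and $\rho=O(\Lambda^{1/3}\sqrt{\ell})$;*

*(c) $\Lambda\le3$ and $\rho\ge\psi=\Omega(\sqrt\ell)$.*

*Proof.* (a) Take the space of Proposition 1 for the complete graph on $q\ge2$ vertices. Then $\psi=q-1$. Covering each edge $ab$, $a<b$, by $t=e_a$ gives $\Lambda\le2q\le4\psi$. Theorem 1 shows that $\Lambda\to\infty$.

(b) Let $q\ge2$ be a power of two, let $N=q^3$, and let $H$ be an $N\times N$ Hadamard matrix. Let $L$ consist of the vectors
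$$\big(t_0,\ (t_0+t_a)_{a\in[N]},\ y,\ y+Ht\big),\qquad t_0\in\mathbb R,\quad t,y\in\mathbb R^N .$$
Let $\lambda$ put weight $1/2$ on the first column and $1/(4N)$ on each of the last $2N$ columns. Since $\|Ht\|_2^2=N\|t\|_2^2$, we have $\|v\|_\lambda^2\ge t_0^2/2+\|t\|_2^2/8$. This is at least $1/10$ when $t_0+t_a=1$ for some $a$. By (4), $\Lambda\ge N/10$.

Now let $z$ be given, and start with $t=\mathbf 0$. Each of the first $N+1$ columns violates $|z_i+v_i|\ge1$ for at most one value $t_0\in\{0,2,\dots,2q\}$. So some value satisfies the first column and all but at most $q^2$ of the next $N$ columns. Put $t_a=\pm2$ for these exceptions, which repairs them. By Hoeffding's inequality and the union bound, the signs can be chosen so that $\|Ht\|_\infty\le2q\sqrt{2\ln(3N)}$. Finally, for each $b\in[N]$, some $y_b\in\{0,2,4\}$ satisfies both columns that contain $y_b$. Thus $\rho=O(q\sqrt\ell)$.

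(c) Let $L$ have free coordinates $t\in\mathbb R^d$ and $y_\sigma$, $\sigma\in\{-1,1\}^d$, together with the coordinates $y_\sigma+\langle\sigma,t\rangle/\sqrt d$. Cover each $t_a$ by setting only that parameter to $1$. Cover both columns containing $y_\sigma$ by setting only $y_\sigma$ to $1$. The load is $3$.

If all $|t_a|\ge1$ and $\sigma=\operatorname{sign}(t)$, then the two columns containing $y_\sigma$ differ by at least $\sqrt d$. Hence $\psi\ge\sqrt d/2$, while $n=d+2^{d+1}$. □

## 5 From local ratios to the global ratio

Without reversible columns, proportional rays do not force a small global ratio. For the single row $(1,\dots,1,-1)$, every extreme ray has ratio $1$ and two nonzero entries, but the minimum global ratio is $n-1$. We now show how reversibility changes this.

### 5.1 Matrices in which all extreme rays are proportional

A set $T$ of columns is *free* if the linear forms $v\mapsto v_i$, $i\in T$, are independent on $L$. Equivalently, $T$ is contained in the complement of a column basis of $S$. The free sets are the independent sets of a matroid $\mathcal N(L)$, the dual of the column matroid of $S$.

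Let $k(Q)$ be the least number of free sets that cover $Q$. By Edmonds' theorem [6],
$$k(Q)=\max_{\emptyset\ne I\subseteq Q}\big\lceil |I|/\operatorname{rank}(I)\big\rceil, \tag{5}$$
where the rank is taken in $\mathcal N(L)$. Jaeger's proof [13] rests on the fact that $k\le3$ for 3-edge-connected graphs. For bounded $\kappa$, the same parameter determines the robust ratio of any real matrix up to logarithmic factors, however large the supports of its EVs are.

**Theorem 4.** *Let $k=k(Q)$ and $\rho=\rho(Q)$. Then $\Lambda(Q)\le e\,k\kappa^2\ell$, and*
$$\rho\le87\,k\kappa^2\ell^2,\qquad k-1<4\rho\ln(4\rho+1).$$
*In particular, $\psi\le87\,k([n])\,\kappa^2\ell^2$.*

*Proof.* We bound costs by determinants, in the manner of [16]. Let $T$ be a maximal free set. For $i\in T$, let $b^i\in L$ be equal to $1$ at $i$ and to $0$ on $T\setminus\{i\}$. Fix $I\subseteq T$ with $|I|=r$, and let $B$ be the $n\times r$ matrix with columns $b^i$, $i\in I$. Its column space is
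$$L_I=\{v\in L\mid v_j=0\text{ for all }j\in T\setminus I\}.$$

We claim that $|\det B_J|\le\kappa^r$ for every set $J$ of $r$ rows. Suppose that $B_J$ and $B_{J'}$ are nonsingular, where $J'$ is obtained from $J$ by replacing $i$ with $j$. Up to scaling, there is a unique nonzero $g\in L_I$ that vanishes on $J\setminus\{i\}$. Any vector of $L$ supported in $sup(g)$ satisfies the same conditions, so $g$ is an EV. By Cramer's rule,
$$|\det B_{J'}|/|\det B_J|=|g_j|/|g_i|\le\kappa .$$
Every nonsingular row set is reached from $I$ by at most $r$ such exchanges, and $|\det B_I|=1$. This proves the claim.

Fix a probability vector $\lambda$ and an order on $I$. Adding earlier columns of $B$ to $b^i$ does not change its $i$-th entry. So $c_i(\lambda)$ is at most the squared $\lambda$-distance from $b^i$ to the span of the earlier columns. The product of these squared distances is the Gram determinant. By the Cauchy–Binet formula,
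$$\prod_{i\in I}c_i(\lambda)\le\sum_{|J|=r}(\det B_J)^2\prod_{j\in J}\lambda_j\le\frac{\kappa^{2r}}{r!}\le\Big(\frac{e\kappa^2}{r}\Big)^r .$$

Take for $I$ the $r$ most expensive columns of $T$. Then the $r$-th largest cost in $T$ is at most $e\kappa^2/r$. By (4), every nonempty subset $T'$ of $T$ has $\Lambda(T')\le e\kappa^2\ell$. Now (2) gives the bound on $\Lambda(Q)$, and Theorem 1 gives the upper bound on $\rho$.

For the last inequality, (5) gives $I\subseteq Q$ of rank $d$ with $|I|>(k-1)d$. The projection of $L\cap[-\rho,\rho]^n$ to $\mathbb R^I$ lies in a ball of radius $\rho$ of a $d$-dimensional space with the maximum norm. By comparing volumes, a maximal $1/2$-separated subset of this projection has at most $(4\rho+1)^d$ points. It is an $I$-net, so Lemma 2 gives $|I|\le4\rho d\ln(4\rho+1)$. □

The complete graphs in Theorem 3(a) have $\kappa=1$ and a large global ratio. For bounded $\kappa$, they are the only obstruction to a global ratio of order $\log^2n$.

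**Corollary 2.** *For every $\kappa_0\ge1$ and $t$, there is a constant $C$ with the following property. If $\kappa\le\kappa_0$ and the column matroid of $S$ has no minor isomorphic to the cographic matroid $M^*(K_t)$, then $\psi\le C\ell^2$.*

*Proof.* We use the following part of the growth rate theorem [9]. If a minor-closed class of matroids omits some graphic matroid and some simple matroid of rank two, then there is an integer $c$ such that its simple members of rank $d$ have at most $cd$ elements.

Consider the class of matroids $\mathcal N(L')$ without an $M(K_t)$ minor, where $L'$ is any subspace whose EVs have ratio at most $\kappa_0$. Deletion corresponds to projecting $L'$, and contraction to setting a coordinate to zero and dropping it. In both cases the new EVs are restrictions of old ones. Thus the class is minor-closed.

Suppose that it contains a simple matroid of rank two with $q\ge3$ elements. On the corresponding subspace, write $v_j=a_j(v_1-x_jv_2)$ for $j\ge3$, where $a_j\neq 0$ and the $x_j$ are distinct and nonzero. The EV with $(v_1,v_2)=(1,0)$ gives $|a_j|\le\kappa_0$. The EV with $(v_1,v_2)=(x_j,1)$ gives $|x_j|\le\kappa_0$, and $|a_h(x_j-x_h)|\ge1/\kappa_0$ for all other $h\ge3$. So the $x_j$ lie in $[-\kappa_0,\kappa_0]$ and are $\kappa_0^{-2}$-separated. Hence $q\le2\kappa_0^3+3$, and the growth rate theorem applies.

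Let $Q_0$ contain one column from each parallel class of $\mathcal N(L)$. By (5), $k(Q_0)\le c$. Theorem 4 gives $v\in L$ with $|v_i|\ge1$ on $Q_0$ and $\|v\|_\infty\le87c\kappa_0^2\ell^2$. On $L$, every other coordinate is a fixed multiple of a coordinate in $Q_0$. Evaluating on an EV that covers both shows that the multiplier has absolute value at least $1/\kappa_0$. Therefore $\psi\le87c\kappa_0^3\ell^2$. □

### 5.2 Covers by short extreme rays

Theorem 4 restricts all EVs, whereas the local ratio of [8] concerns a single cover. One cover suffices if its members have small supports. They need not agree in sign.

We use the main step in the proof of the Komlós conjecture by Guo, Fang and Lu. For an open convex set $K$ and a vector $u$, their version of Banaszczyk's transform [2] is
$$\mathcal T_uK=\big((K-u)\cap(K+u)\big)+\{\tau u\mid -2<\tau<2\}.$$

**Theorem 5** ([12], Lemmas 2.1 and 2.4 and Proposition 2.2). *Let $B>0$. Any finite sequence of transforms $\mathcal T_u$ with $\|u\|_2\le B/(3\sqrt{2\pi})$, applied to $(-B,B)^n$, produces a nonempty convex set that is symmetric about the origin.*

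Our observation is that each transform leaves a whole interval of admissible coefficients. This freedom is enough to keep the columns away from zero.

**Theorem 6.** *Let $g^1,\dots,g^N$ be EVs of ratio at most $\phi$, each with at most $s$ nonzero entries, and let $W$ be the union of their supports. For every $z\in\mathbb R^n$, some linear combination $v$ of them satisfies*
$$\|v\|_\infty\le8\phi s^{3/2}\qquad\text{and}\qquad|z_j+v_j|\ge1\quad\text{for all }j\in W.$$
*In particular, if $W=[n]$, then $\psi\le\rho([n])\le8\phi s^{3/2}$. Conversely, for all $\phi\ge1$ and $s\ge4$, there is a matrix whose columns have such a cover and for which $\psi\ge\phi s^{3/2}/32$.*

*Proof.* Scale $g^a$ to a vector $u^a$ whose smallest nonzero absolute entry is $s$. Then $\|u^a\|_2\le\phi s^{3/2}$. Put $B=8\phi s^{3/2}$, $K_N=(-B,B)^n$, and $K_{a-1}=\mathcal T_{u^a}K_a$ for $a=N,\dots,1$. Since $3\sqrt{2\pi}<8$, Theorem 5 shows that $x^0=\mathbf 0$ belongs to $K_0$.

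Suppose that $x^{a-1}\in K_{a-1}$. Write $x^{a-1}=y+\tau u^a$ with $y\pm u^a\in K_a$. By convexity,
$$x^{a-1}+tu^a\in K_a\qquad\text{for all } t\in[-\tau-1,-\tau+1].$$
Consider the columns $j$ for which $u^a$ is the last vector covering $j$. There are at most $s$ of them. For each one, the condition $|z_j+x^{a-1}_j+tu^a_j|<1$ defines an open interval of values of $t$, of length at most $2/s$. These open intervals cannot cover a closed interval of length $2$. Choose an admissible $t$ outside them, and put $x^a=x^{a-1}+tu^a$. These columns do not change afterwards, so $v=x^N$ has the required properties.

For the converse, let $q$ be the largest power of two with $2q\le s$, so that $q\ge2$ and $q>s/4$. Let $H$ be a $q\times q$ Hadamard matrix, and let $L$ consist of the vectors
$$\big(t,\ (t_a-t_b)_{a<b},\ \phi Ht\big),\qquad t\in\mathbb R^q .$$
The choices $t=e_a$ give EVs with $2q$ nonzero entries and ratio $\phi$, and they cover all columns.

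If all entries of a vector of $L$ have absolute value at least $1$, then the numbers $t_a$ are $1$-separated. Hence
$$\|t\|_2^2\ge\frac1q\sum_{a<b}(t_a-t_b)^2\ge\frac{q(q^2-1)}{12}\ge\frac{q^3}{16}.$$
Since $\|Ht\|_\infty\ge\|t\|_2$, we conclude that $\psi\ge\phi q^{3/2}/4\ge\phi s^{3/2}/32$. □

## 6 Conclusion and future work

We showed that the minimum load of a unit cover determines the robust ratio up to a cube and logarithmic factors, and that both exponents in this relation are optimal. For rational matrices, the proof gives a deterministic approximation algorithm for covering all columns when some are reversible. We also bounded the global ratio of a fully reversible network in terms of the ratios of its extreme rays, using either the number of free sets needed to cover the columns or the support sizes in one cover.

Three questions remain. First, we do not know whether a polynomial time algorithm can solve (1) with $M$ equal to $\rho(Q)$ times a polylogarithmic factor. Second, the factor $\log^2n$ in Theorem 4 and Corollary 2 may be unnecessary, although Theorem 3(c) shows that Theorem 1 needs some dependence on $n$. Third, our proof of Theorem 6 establishes existence only, and we do not know an efficient algorithm that attains its bound.
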